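# Distance Clustering on the Line: Algebraic Costs and the Sum of Square Roots Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bit complexity of optimal clustering in dimension 1 with norm $L_p$, for fixed $p$. We prove the following results:

(*i*) For integer $p\ge 3$, the fields generated by centroids of rational points are exactly the real number fields of degree less than $p$ with one real embedding ($p$ even) or at most two ($p$ odd);

(*ii*) For integer $p\geq 3$, clustering in dimension 1 is polynomial time equivalent to deciding the sign of a sum of numbers from such fields. This holds both without size constraints and with two distinct prescribed sizes;

(*iii*) In particular, for $p=3$ the problem is equivalent to SQRT-Sum;

(*iv*) For every rational $p\geq 1$ other than 1 and 2, the problem is at least as hard as comparing sums of $r$-th roots, for some $r\ge2$.

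**Keywords:** clustering, size constraints, sum of square roots, algebraic numbers

**Mathematics Subject Classification:** 68Q25, 68Q17, 11Y16

## 1. Introduction

Distance clustering asks for a partition of a finite set $X$ into $k$ clusters whose points are close to their centroids. When $X$ lies on the real line and the norm is $L_p$, the quantity to be minimized is

$$W(A_1,\dots,A_k)=\sum_{i=1}^k\ \min_{t\in\mathbb R}\sum_{x\in A_i}|x-t|^p .$$

This is usually regarded as the easy case of clustering. Optimal clusters consist of consecutive points [7, 17], so dynamic programming applies [3]. Fast exact algorithms are known for $p=1$ and $p=2$ [9], and Nielsen and Nock [16] give the dynamic program for arbitrary exponents. That program, however, must add and compare cluster costs, which need not be rational. For $p=3$ the set $\{0,2,3\}$ has centroid $5-2\sqrt3$ and cost $90-48\sqrt3$.

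Bertoni, Goldwurm, Lin and Saccà [4] take this difficulty into account. Using a root separation bound, they solve the problem in polynomial time for two clusters of prescribed sizes and integer $p$; Lin [11] extends this to every fixed dimension. For $p=3/2$ they reduce SQRT-Sum, the comparison of two sums of square roots, to the localization of a centroid. The complexity of SQRT-Sum has been open since [8]. It lies in the Counting Hierarchy [1] (see also the recent preprint [14]), but is not known to be in NP. For arbitrary $k$ and no constraints, polynomial time is asserted in [4] only for $p=2$.

Here we ask what the complexity is for the other exponents, and we answer this for every integer $p$. Clustering in dimension 1 is equivalent to deciding the sign of a sum of real algebraic numbers of degree less than $p$, each with one real conjugate if $p$ is even and at most two if $p$ is odd. For $p=3$ this is SQRT-Sum itself. Thus the obstacle that [4] associates with non-integer exponents is already present for integer ones, where the $p$-th powers of all distances between data points are rational, and there it is the only obstacle. For non-integer rational $p$ we prove hardness of the clustering problem itself. We know of no earlier hardness result for this objective on the line without constraints, or with a bounded number of distinct sizes. The NP-hardness proof of [4] uses unboundedly many sizes.

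Our main tool converts any sum $S$ of the above kind into an instance with only two candidates for the optimum, whose costs differ by exactly $2^{-b}S$ for some integer $b$. Exactness is necessary, because the known lower bounds on a nonzero $|S|$ are doubly exponentially small.

The paper proceeds as follows. Section 2 states the problems, and Section 3 bounds the number of real conjugates of a centroid. Section 4 constructs point sets with prescribed power sums, and Section 5 expresses algebraic numbers through critical values of polynomials. Section 6 combines these two constructions. Section 7 derives the results for integer $p$, and Section 8 treats non-integer $p$.

## 2. Definitions and preliminaries

The exponent $p>1$ is fixed, and constants may depend on it. The model of computation is the Turing machine, with rational numbers written in binary. For a vector or a polynomial, $\|\cdot\|$ is the largest absolute value of a coefficient.

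For a finite nonempty $A\subset\mathbb Q$, the function $\sum_{x\in A}|x-t|^p$ is strictly convex in $t$. Its minimum point is the *centroid* $C_A$ and its minimum value is the *cost* $W(A)$. A *$k$-clustering* is a partition into $k$ nonempty clusters, and its cost is the sum of their costs.

**Definition 1. (Clustering in dimension 1)**
Given a finite set $X\subset\mathbb Q$ and $k\le |X|$, the problem C-1 asks for a $k$-clustering of minimum cost. In the size constrained problem SCC-1, the input also prescribes the cardinalities $m_1,\dots,m_k$ of the clusters. SCC-1$[t]$ is the restriction of SCC-1 to instances in which the $m_i$ take at most $t$ distinct values.

The points are distinct and unweighted, and by scaling they could be taken to be integers. We use the *String Property*: in every optimal solution of C-1 [7, 17] or of SCC-1 [4, Theorem 6], each cluster consists of consecutive points of $X$. In particular SCC-1$[1]$ is trivial.

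A real algebraic number is represented by its minimal polynomial and an isolating interval. In bounded degree, the following take polynomial time [2, 10]: factoring rational polynomials, approximating their complex roots, and doing arithmetic and sign tests on a bounded number of algebraic numbers. A nonzero algebraic number of bounded degree and size $L$ has absolute value between $2^{-O(L)}$ and $2^{O(L)}$.

**Definition 2. (Admissible numbers)**
For an integer $p\ge 3$, let $r_p=1$ if $p$ is even and $r_p=2$ if $p$ is odd. A real algebraic number is *admissible* if its minimal polynomial has degree at most $p-1$ and at most $r_p$ real roots.

**Definition 3. (Sum problems)**
ALG-Sum$_p$ asks, for given admissible numbers $\alpha_1,\dots,\alpha_m$, whether $\alpha_1+\dots+\alpha_m>0$. For fixed $r\ge2$, ROOT-Sum$_r$ asks whether a given sum of terms $\pm\sqrt[r]{y}$, with $y$ a positive integer, is positive. SQRT-Sum is ROOT-Sum$_2$.

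We need three auxiliary statements.

**Fact 1.** If $\theta$ is admissible, then every $\alpha\in\mathbb Q(\theta)$ is a sum of two admissible numbers, computable in polynomial time.

**Proof:**
Two distinct embeddings of $\mathbb Q(\theta)$ agree on $\alpha+i\theta$ for at most one integer $i$. Hence $\alpha+i\theta$ generates $\mathbb Q(\theta)$ for some $1\le i\le p^2$. Both $\alpha+i\theta$ and $-i\theta$ are then admissible. □

The second statement is a classical differentiation formula. Finite differences are used in a similar way, to isolate a linear term, in the "easier" Waring problem [18].

**Fact 2.** For every integer $d\ge1$ there are rationals $s_1,\dots,s_{2h_d}$, one of which is 0, such that every real polynomial $w$ of degree at most $d$ and every real $\tau$ satisfy

$$\sum_{i=1}^{2h_d}(-1)^{i+1}w(s_i\tau)=\tau\, w'(0).$$

**Proof:**
Let $\Delta$ be the forward difference with step $\tau/d!$. Newton's formula gives $\tau w'(0)=\sum_{j=1}^d(-1)^{j-1}\frac{d!}{j}\Delta^jw(0)$. This is an integer combination of values of $w$. Its coefficients add up to 0, and the coefficient of $w(0)$ is negative. List the nodes with multiplicity, alternating the signs. □

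The third statement allows us to detect ties. For sums of radicals such a test is due to Blömer [5].

**Lemma 3.** Given real algebraic numbers $\alpha_1,\dots,\alpha_m$ of bounded degree, one can decide in polynomial time whether $S=\sum\alpha_i$ is zero.

**Proof:**
Let $\Omega\subset\mathbb C$ be a finite Galois extension of $\mathbb Q$ containing all the $\alpha_i$, with group $G$. The algorithm does not compute $\Omega$. Put $\operatorname{tr}(x)=|G|^{-1}\sum_{g\in G}g(x)$, which is the mean of the conjugates of $x$. We claim that $S=0$ if and only if

$$\operatorname{tr}(S\alpha_i^j)=0\qquad\text{for all } i \text{ and all } 0\le j<\deg\alpha_i. \tag{1}$$

This suffices, since $\operatorname{tr}(S\alpha_i^j)=\sum_l\operatorname{tr}(\alpha_l\alpha_i^j)$, and each term can be read off the minimal polynomial of a number of bounded degree.

Necessity is clear, so assume (1). Let $S_i\in\mathbb Q(\alpha_i)$ be the average of $g(S)$ over the stabilizer of $\alpha_i$ in $G$. Then $\operatorname{tr}(S_i\alpha_i^j)=\operatorname{tr}(S\alpha_i^j)=0$ for all $j<\deg\alpha_i$. The trace form of $\mathbb Q(\alpha_i)$ is nondegenerate, so $S_i=0$. The form $\langle x,y\rangle=\sum_g g(x)\overline{g(y)}$ is $G$-invariant, and hence $\langle\alpha_i,S\rangle=\langle\alpha_i,S_i\rangle=0$. Summing over $i$ gives $\langle S,S\rangle=0$, that is, $S=0$. □

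In Sections 3–7, $p\ge3$ is an integer.

## 3. Real conjugates of a centroid

Between two consecutive points of a cluster, the function defining the cost is a polynomial of degree $p$. We show that this polynomial has very few critical points on the whole real line.

**Proposition 4.** Let $A_-,A_+$ be finite nonempty sets of reals with $\max A_-<\min A_+$, and let

$$F(t)=\sum_{x\in A_-}(t-x)^p+\sum_{x\in A_+}(x-t)^p.$$

Then $F'$ has at most $r_p$ real roots, counted with multiplicity.

**Proof:**
If $p$ is even, then $F''>0$ everywhere. Let $p$ be odd, and translate so that $\max A_-<0<\min A_+$. With $A=A_-\cup A_+$ we have

$$\frac{F''(t)}{p(p-1)}=\sum_{x\in A}|x|^{p-2}\Big(1-\frac tx\Big)^{p-2}.$$

The right-hand side is positive at $t=0$. For $t\ne0$ it equals $t^{p-2}f(1/t)$, where

$$f(s)=\sum_{x\in A}|x|^{p-2}\Big(s-\frac1x\Big)^{p-2}.$$

Since $p-3$ is even and $|A|\geq2$, we have $f'>0$ everywhere. So $F''$ has at most one real root, counted with multiplicity, and by Rolle's theorem $F'$ has at most two. □

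**Corollary 5.** For every finite nonempty $A\subset\mathbb Q$, the centroid $C_A$ is admissible and $W(A)$ is a sum of two admissible numbers. All these numbers are computable in polynomial time.

**Proof:**
We may assume $|A|\ge2$. Let $A_-=\{x\in A:x\le C_A\}$ and $A_+=A\setminus A_-$. Both sets are nonempty, and they are found by evaluating the derivative of $\sum_x|x-t|^p$ at the points of $A$. The polynomial $F$ of Proposition 4 has rational coefficients and satisfies $F'(C_A)=0$ and $F(C_A)=W(A)$. Now apply Proposition 4 and Fact 1. □

For example, $2\cos(2\pi/7)$ has three real conjugates, so it is not a centroid of rational points for any integer exponent $p\ge 3$.

## 4. Sets with prescribed power sums

The polynomial $F$ above depends only on the power sums $P_j(Y)=\sum_{y\in Y}y^j$ of the sets $A_-$ and $A_+$. We therefore want to prescribe these sums exactly.

Existence results of this kind belong to the theory of the Hilbert–Kamke problem and of rational designs [6]. In that setting, identities of Prouhet–Tarry–Escott type are used to remove repeated points [15], as they are below. We need an algorithmic version, in which the number of points is linear in the bit length of the target.

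**Lemma 6.** There are constants $N_0,E_0\in\mathbb N$, $\rho>0$ and $\sigma\in\mathbb Q^p$ with the following property. Let $u\in\mathbb Q^p$ have $\|u\|\le\rho$ and common denominator $q$, and let $E\ge E_0+\log_2q$ be an integer. Then one can compute, in time polynomial in $E$, a set $Y=Y(E,u)\subset\mathbb Q\cap(0,\frac1{10})$ such that

$$|Y|=N_0E,\qquad P_j(Y)=\sigma_j+u_j\quad(1\le j\le p).$$

**Proof:**
We first build a finite family of sets that will serve as digits. By inverting the Vandermonde matrix of $1,3,\dots,2p+1$, we find an integer $M>0$ and, for each $1\le j\le p$, a finite list of signed positive odd integers $x$, with repetitions, such that

$$\sum\pm x^l=\begin{cases}M&\text{if } l=j,\\ 0&\text{if } 0\le l\le p,\ l\ne j.\end{cases}\tag{2}$$

To remove repetitions we use Prouhet's identity

$$\sum_{i=0}^{2^{p+1}-1}(-1)^{s(i)}(x+iy)^l=0\qquad(0\le l\le p),$$

where $s(i)$ is the sum of the binary digits of $i$. It holds because the left-hand side is an iterated difference of order $p+1$. It replaces a term $\pm x^l$ by signed terms at the points $x+iy$, $i\ge1$. We do this for each term in turn, with $y$ even and larger than every integer used before. In this way (2) is realized as $P_l(V)-P_l(U)$, for disjoint sets $U,V$ of arbitrarily large odd integers.

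Choose $2^j-1$ such pairs $(U,V)$ for every $j$, with all the sets pairwise disjoint. Let $D_0$ consist of all the sets $U$, together with unused positive odd integers chosen so that the number of elements of $D_0$ in each residue class modulo $M$ is a multiple of $M$. Then $P_j(D_0)=M\kappa_j$ for some positive integers $\kappa_j$.

For $v\in\prod_{j=1}^p\{0,\dots,2^j-1\}$, obtain $D_v$ from $D_0$ by replacing $U$ with $V$ in $v_j$ of the pairs for $j$, for every $j$. All the sets $D_v$ have the same cardinality $N_0$, consist of odd integers, and satisfy $P_j(D_v)=M(\kappa_j+v_j)$. They depend only on $p$.

For digit vectors $v^1,\dots,v^E$, the sets $2^{-e}D_{v^e}$ are pairwise disjoint, since their elements have different 2-adic valuations. Their union has $N_0E$ elements, and its $j$-th power sum is

$$M\Big(\kappa_j\sum_{e=1}^E2^{-je}+\sum_{e=1}^Ev_j^e\,2^{-je}\Big).$$

The last sum is an expansion in base $2^j$. It takes every value in $2^{-jE}\mathbb Z\cap[0,1)$, independently for each $j$. Put

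$$\sigma_j=M\Big(\frac{\kappa_j}{2^j-1}+\frac12\Big).$$

If $2^E>4\max_j \kappa_j$, we can therefore realize every vector $z$ with $\|z-\sigma\|\le M/4$ and $z_j\in M2^{-jE}\mathbb Z$ for all $j$.

Now let $z$ be any rational vector with $\|z-\sigma\|\le M/8$, and let $q'$ be a common denominator. Set

$$\lambda=2^{-E}Mq'\Big\lceil\frac{2^E}{Mq'}\Big\rceil .$$

Then $\lambda^jz_j\in M2^{-jE}\mathbb Z$ and $1\le\lambda\le1+Mq'2^{-E}$. If $E-\log_2q'$ exceeds a suitable constant, the vector $(\lambda^jz_j)_j$ is within $M/4$ of $\sigma$. We realize it and divide all the points by $\lambda$.

The resulting points are positive and bounded by a constant. A final scaling by a fixed rational brings them into $(0,\frac1{10})$, and changes only the constants $\sigma,\rho,E_0$. □

## 5. Sums of critical values

Lemma 6 will let us perturb the polynomial of a cluster freely, but only slightly. In this section we show that slight perturbations are enough to encode every admissible number.

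**Definition 4.** Let $F\in\mathbb Q[t]$ have degree $p$, and let $c$ be a real root of $F'$. An *$\varepsilon$-perturbation* of $(F,c)$ is a pair $(T,\theta)$, with $T\in\mathbb Q[t]$ and $\theta\in\mathbb R$, such that

$$\deg(T-F)<p,\qquad\|T-F\|\le\varepsilon,\qquad|\theta-c|\le\varepsilon,\qquad T'(\theta)=0.$$

Throughout this section $F'$ has exactly $r_p$ real roots, all simple. The data $F$, $c$ and the rational $\varepsilon>0$ are part of the input. First we move the critical point into a given field.

**Lemma 7.** Given an admissible $\alpha$, one can compute in polynomial time an $\varepsilon$-perturbation $(T,\theta)$ of $(F,c)$ with $\mathbb Q(\theta)=\mathbb Q(\alpha)$ and $T''(\theta)\ne0$.

**Proof:**
Let $\varphi_1=\mathrm{id},\varphi_2,\dots,\varphi_d$ be the embeddings of $\mathbb Q(\alpha)$ into $\mathbb C$. Between 1 and $r_p$ of them are real, and the others form at most $\lfloor(p-2)/2\rfloor$ conjugate pairs. The non-real roots of $F'$ form exactly $(p-1-r_p)/2=\lfloor(p-2)/2\rfloor$ conjugate pairs. Hence we can select $z_1=c,z_2,\dots,z_d$ from the multiset of roots of $F'$ so that real embeddings correspond to real roots and conjugate embeddings to conjugate roots.

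The polynomial $\Lambda$ of degree less than $d$ with $\Lambda(\varphi_j\alpha)=z_j$ for all $j$ has real coefficients. Take a close rational approximation $\tilde\Lambda$ and put $\theta=\tilde\Lambda(\alpha)+i\nu\alpha$, where $\nu>0$ is a small rational. As in Fact 1, we can choose $0\le i\le p^2$ so that $\theta$ generates $\mathbb Q(\alpha)$. Its minimal polynomial $\chi=\prod_j(t-\varphi_j\theta)$ is then close to $\prod_j(t-z_j)$.

Let $\psi\in\mathbb Q[t]$ be a close approximation of the real polynomial $F'/\prod_j(t-z_j)$, with the same degree and leading coefficient. Set $T(t)=F(0)+\int_0^t\chi\psi$. Then $T'(\theta)=0$ and $\deg(T-F)<p$.

The roots $z_j$, the conjugates of $\alpha$, the reciprocals of the differences of distinct conjugates, and $1/F''(c)$ are all at most exponential in the input length. So polynomially many digits of precision ensure that $\|T-F\|\le\varepsilon$, $|\theta-c|\le\varepsilon$ and $T''(\theta)\neq0$. □

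Next we move the critical point inside its field, so that the critical value has a prescribed derivative.

**Proposition 8.** Given admissible numbers $\alpha_1,\dots,\alpha_m$, let $h=h_pm$. One can compute in polynomial time an integer $b\ge0$ and $\varepsilon$-perturbations $(T_i,\theta_i)$ of $(F,c)$, for $1\le i\le2h$, such that

$$\sum_{i=1}^{2h}(-1)^{i+1}T_i(\theta_i)=2^{-b}(\alpha_1+\dots+\alpha_m).$$

Moreover, each field $\mathbb Q(\alpha_l)$ is one of the fields $\mathbb Q(\theta_i)$.

**Proof:**
Consider one number $\alpha=\alpha_l$, of degree $d$. Let $(T,\theta)$ be the $\varepsilon/2$-perturbation given by Lemma 7, and write $T'=\chi\psi$, where $\chi$ is the monic minimal polynomial of $\theta$. Write $\alpha=G(\theta)$ with $G\in\mathbb Q[t]$ and $\deg G<d$. Put

$$\eta=-\frac{G'(\theta)}{T''(\theta)},\qquad\chi_s(t)=\prod_{j=1}^d\big(t-\varphi_j\theta-s\,\varphi_j\eta\big)\in\mathbb Q[s,t].$$

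Let $\dot\chi$ be the derivative of $\chi_s$ with respect to $s$ at $s=0$. It has degree less than $d$. Differentiating the identity $\chi_s(\theta+s\eta)=0$ gives $\dot\chi(\theta)=-\chi'(\theta)\eta$. Since $T''(\theta)=\chi'(\theta)\psi(\theta)$, we obtain

$$\dot\chi(\theta)\psi(\theta)=-T''(\theta)\eta=G'(\theta).$$

Thus $G'-\dot\chi\psi$ is a rational polynomial of degree at most $p-2$ that vanishes at $\theta$. It equals $\chi\psi_1$, where $\psi_1\in\mathbb Q[t]$ is zero or has smaller degree than $\psi$. Define

$$T_{(s)}(t)=T(0)+sG(0)+\int_0^t\chi_s(x)\big(\psi(x)+s\psi_1(x)\big)\,dx.$$

This is a rational polynomial of total degree at most $p$ in $(s,t)$, and its coefficient of $t^p$ does not depend on $s$. By construction,

$$T_{(0)}=T,\qquad\frac{\partial T_{(s)}}{\partial s}\Big|_{s=0}=G,\qquad T_{(s)}'(\theta+s\eta)=0.$$

Therefore $w(s)=T_{(s)}(\theta+s\eta)$ is a polynomial of degree at most $p$ in $s$, and

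$$w'(0)=G(\theta)+T'(\theta)\eta=\alpha.$$

All these data have polynomial size. Hence, for a polynomially bounded $b$, all the pairs $(T_{(s)},\theta+s\eta)$ with $s=s_i2^{-b}$ are $\varepsilon$-perturbations of $(F,c)$, where the $s_i$ are those of Fact 2 for degree $p$. The alternating sum of their critical values is $2^{-b}\alpha$, and one of the pairs is $(T,\theta)$ itself. Use the same $b$ for all the $\alpha_l$ and concatenate the lists. □

## 6. Instances with two candidate solutions

We now arrange clusters along the line so that the positive terms of an alternating sum belong to one clustering and the negative terms to another. Chains that admit two pairings are a familiar device in NP-hardness proofs for planar clustering [12, 13]. Here we must also control the difference of the two costs exactly.

**Definition 5. (Chain)**
Let $n\ge2$ and $\ell=1+\frac1{2p}$. Consider *sites* $0=a_0<a_1<\dots<a_{2n}$, and call $[a_{i-1},a_i]$ the $i$-th *gap*. The first and last gaps are *long* and have length $\ell$. The others have length 1. Let $\mu_i=1$ for even $i$ and $\mu_i=2$ for odd $i$. A *chain* with parameters $N,\beta$ is a family of sets $H_i\subset(a_i-\frac1{10},a_i+\frac1{10})$, $0\le i\le 2n$, with

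$$|H_i|=\mu_iN,\qquad\sum_{x\in H_i}|x-a_i|\le\beta.$$

The set $X=\bigcup_iH_i$ has the two $(n+1)$-clusterings

$$\begin{aligned}\pi_0&=\{H_0,\ H_1\cup H_2,\ \dots,\ H_{2n-1}\cup H_{2n}\},\\ \pi_1&=\{H_0\cup H_1,\ \dots,\ H_{2n-2}\cup H_{2n-1},\ H_{2n}\}.\end{aligned}$$

Each has one cluster of size $N$ and $n$ clusters of size $3N$.

**Proposition 9.** For every $\beta$ there is a constant $K$ such that, if $N\ge Kn^p$, every optimal $(n+1)$-clustering of $X$ is $\pi_0$ or $\pi_1$.

**Proof:**
Let $\omega=\min_t(|t|^p+2|1-t|^p)$ and $\omega'=\ell^p\omega$. Then $\omega\le3/8$ and $\omega<\omega'<2\omega$. The minimum is attained where $t/(1-t)=2^{1/(p-1)}$, hence in $(\frac12,2-\sqrt2\,]$.

For a nonempty set $Z$ of at most $n+1$ centres in the convex hull of $X$ and the sites, put

$$R(Z)=\sum_{x\in X}\operatorname{dist}(x,Z)^p,\qquad I(Z)=\sum_{i=0}^{2n}\mu_i\operatorname{dist}(a_i,Z)^p.$$

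This hull has length at most $2n+1$, so

$$|R(Z)-N\,I(Z)|\le\beta p(2n+1)^p.\tag{3}$$

Splitting a cluster does not increase the cost, so the optimal cost is at most $R(Z)$ for every such $Z$. From now on let $Z$ be the set of centroids of an optimal clustering. It follows that $Z$ minimizes $R$, and that the centroid of the cluster containing a point is a nearest centre to that point.

Pairing the sites as in $\pi_0$ gives a set of centres with $I=(n-1)\omega+\omega'$. By (3),

$$I(Z)\le n\omega+(\omega'-\omega)+\xi,\tag{4}$$

where the constant $\xi>0$ can be made as small as we wish by the choice of $K$. We require $\xi<\min(\omega'-\omega,\,2\omega-\omega')$.

Assign each site to its nearest centre, breaking ties to the left. This produces at most $n+1$ groups of consecutive sites. Call a gap *closed* if its endpoints are in the same group. At least $n$ gaps are closed. A group with one closed gap contributes at least $\omega$ to $I(Z)$, and at least $\omega'$ if the gap is long. A group with $j\ge2$ closed gaps contributes, through its two extreme sites, at least

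$$2(j/2)^p\ge j\ge j\omega+\tfrac54.$$

By (4), exactly $n$ gaps are closed, no group has more than two sites, and the long gaps are not both closed. So there are $n$ pairs and one single site, which is $a_0$ or $a_{2n}$. In particular $|Z|=n+1$.

By (4) again, each group contributes at most $\xi$ more than its least possible contribution. Up to an isometry, its contribution is one of three fixed strictly convex functions of its centre. If $\xi$ is small, each centre is therefore within $0.01$ of the minimum point of this function. That point lies in the convex hull of the group, within $(2-\sqrt2)\ell<0.69$ of each of its sites.

Hence each point of $H_i$ is within $0.8$ of the centre assigned to $a_i$, and more than $0.89$ away from every other centre. The optimal clustering is thus $\pi_0$ or $\pi_1$. □

We can now prove the central result.

**Theorem 10. (Exact encoding)**
Given admissible numbers $\alpha_1,\dots,\alpha_m$, one can compute in polynomial time an integer $b\geq0$ and a chain of rational points, with $n=O(m)$, such that:

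1. every optimal $(n+1)$-clustering is $\pi_0$ or $\pi_1$;
2. $W(\pi_1)-W(\pi_0)=2^{-b}(\alpha_1+\dots+\alpha_m)$;
3. each field $\mathbb Q(\alpha_l)$ is generated by the centroid of a cluster of $\pi_0$ or $\pi_1$.

**Proof:**
Let $n=h_pm+2$. A large integer $E$ and a small rational $0<\varepsilon\le\frac1{20}$ will be fixed in Step 4. Put $N=2N_0E$. The constants below do not depend on $n$, $E$ or $\varepsilon$.

*Step 1: the sets and their polynomials.* We look for vectors $u^0,\dots,u^{2n}\in\mathbb Q^p$ of norm at most $\rho$, with $u^0=u^{2n}=0$, and we use Lemma 6 to set

$$H_i=\big(a_i-Y(\mu_iE,0)\big)\cup\big(a_i+Y(\mu_iE,u^i)\big).$$

These sets form a chain with $\beta=2\sigma_1+\rho$, and $H_{2n}$ is a translate of $H_0$. By Taylor's formula, every polynomial $g$ of degree at most $p$ satisfies

$$\sum_{x\in H_i}g(x)=\mu_iNg(a_i)+\sum_{j=1}^p\Big(\big(1+(-1)^j\big)\sigma_j+u^i_j\Big)\frac{g^{(j)}(a_i)}{j!}.\tag{5}$$

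Parametrize the $i$-th gap from its endpoint of even index: $x_i(t)=a_{i-1}+t$ for odd $i$, and $x_i(t)=a_i-t$ for even $i$. Let

$$F_i(t)=\sum_{x\in H_{i-1}}(x_i(t)-x)^p+\sum_{x\in H_i}(x-x_i(t))^p,\qquad w_i=W(H_{i-1}\cup H_i).$$

For $t\in J=[\frac14,\frac34]$, the point $x_i(t)$ lies strictly between $H_{i-1}$ and $H_i$. By strict convexity,

$$\text{if }\theta\in J\text{ and }F_i'(\theta)=0,\text{ then } C_{H_{i-1}\cup H_i}=x_i(\theta)\text{ and }w_i=F_i(\theta).\tag{6}$$

Formula (5) expresses $F_i$ in terms of $N$, $u^{i-1}$ and $u^i$ alone, so we can work with $F_i$ before the sets are constructed. It has the form

$$F_i=F_i^0+\mathcal L_i(u^{i-1})+\mathcal R_i(u^i).$$

Here $\mathcal L_i$ and $\mathcal R_i$ are linear maps from $\mathbb Q^p$ to the rational polynomials of degree less than $p$. They are bijective, because the $j$-th coordinate multiplies a polynomial of degree exactly $p-j$. They depend only on the parity of $i$ and the length of the gap.

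When $u^i=0$, the terms of odd order in (5) vanish. Hence $F_i^0$ is the same polynomial $F$ for all gaps of length 1, and the same polynomial $\tilde F$ for the two long gaps. Up to fixed polynomials of lower degree,

$$F=N\big(t^p+2(1-t)^p\big),\qquad\tilde F=N\big(t^p+2(\ell-t)^p\big).$$

Both have degree exactly $p$. For large $N$ their derivatives are negative at $\frac12$ and positive at $\frac7{10}$. So $F$ and $\tilde F$ have critical points $c$ and $\tilde c$ in $(\frac12,\frac7{10})$.

The root $c$ of $F'$ is simple, since $F''>0$ on $J$. Proposition 4 applies to $F$, which arises from actual sets with zero vectors $u^i$. Together with the parity of $\deg F'$, it shows that $F'$ has exactly $r_p$ real roots, all simple.

*Step 2: all gaps but the last two.* Take rationals $\theta_1,\theta_2$ close to $\tilde c,c$ respectively, and put

$$T_1=\tilde F-\tilde F'(\theta_1)\,t,\qquad T_2=F-F'(\theta_2)\,t.$$

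With polynomial precision, $(T_1,\theta_1)$ and $(T_2,\theta_2)$ are $\varepsilon$-perturbations of $(\tilde F,\tilde c)$ and $(F,c)$. Proposition 8 gives $\varepsilon$-perturbations $(T_i,\theta_i)$ of $(F,c)$, for $3\le i\le2n-2$, with

$$\sum_{i=3}^{2n-2}(-1)^{i+1}T_i(\theta_i)=2^{-b}\sum_l\alpha_l.\tag{7}$$

Starting from $u^0=0$, define

$$u^i=\mathcal R_i^{-1}\big(T_i-F_i^0-\mathcal L_i(u^{i-1})\big)\qquad(1\le i\le2n-2).$$

Then $F_i=T_i$, and $\|u^i\|\le B^i\varepsilon$ for a constant $B\geq 1$. All the $\theta_i$ lie in $J$. By (6), $w_i=T_i(\theta_i)$ for $i\le 2n-2$, and claim 3 follows from Proposition 8.

*Step 3: the last two gaps.* We choose the remaining vector $u=u^{2n-1}$ so that

$$F_{2n-1}'(\theta_2)=0,\qquad F_{2n}'(\theta_1)=0,\qquad F_{2n}(\theta_1)-F_{2n-1}(\theta_2)=T_1(\theta_1)-T_2(\theta_2).\tag{8}$$

Since $\theta_1$ and $\theta_2$ are rational, this is a rational linear system $Au=r$ of three equations.

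The equations would hold with $T_2,T_1$ in place of $F_{2n-1},F_{2n}$. For $u=0$, the corresponding polynomials differ by $O(B^{2n}\varepsilon)$ in norm. Hence $\|r\|=O(B^{2n}\varepsilon)$.

We claim that $A$ has rank 3. Let $y=x_{2n-1}(\theta_2)$ and $z=x_{2n}(\theta_1)$, so that $y<z$. By (5), the rows of $A$ are, up to nonzero constant factors, the Taylor coefficients of orders $1,\dots,p$ at $a_{2n-1}$ of

$$(x-y)^{p-1},\qquad(z-x)^{p-1},\qquad(z-x)^p-(x-y)^p.$$

We must show that these polynomials are linearly independent modulo constants. After an affine change of variable we may assume $y=-1$ and $z=1$. Their span then contains the nonconstant even polynomial $(1+x)^{p-1}+(1-x)^{p-1}$ and the odd polynomials

$$(1+x)^{p-1}-(1-x)^{p-1},\qquad(1+x)^p-(1-x)^p.$$

In these two, the ratio of the coefficient of $x^3$ to that of $x$ is $(p-2)(p-3)/6$ and $(p-1)(p-2)/6$ respectively. The ratios differ, which proves the claim.

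The matrix $A$ is a fixed continuous function of $(\theta_1,\theta_2)$, and it has rank 3 on the compact set $J^2$. So $A^{\mathsf T}(AA^{\mathsf T})^{-1}$ is bounded. The rational vector $u=A^{\mathsf T}(AA^{\mathsf T})^{-1}r$ therefore solves (8) and has norm $O(B^{2n}\varepsilon)$.

By (6) and (8), $w_{2n}-w_{2n-1}=w_1-w_2$. Since $W(H_0)=W(H_{2n})$, equation (7) gives

$$W(\pi_1)-W(\pi_0)=\sum_{i=1}^{2n}(-1)^{i+1}w_i=2^{-b}\sum_l\alpha_l,$$

which is claim 2.

*Step 4: the parameters.* Choose $\varepsilon=2^{-\Theta(n)}$ so that all the $u^i$ have norm at most $\rho$. Let $L\geq 2$ be the input length. Steps 2 and 3 use only the number $N$, and not the sets $H_i$. Moreover, the recurrence in Step 2 is linear, with matrices from a fixed finite list. So the vectors $u^i$ are computed in time polynomial in $L+\log E$, and their denominators have $(L+\log E)^{O(1)}$ bits.

A sufficiently large fixed power $E$ of $L$ therefore meets the hypothesis of Lemma 6 for every $u^i$. It also makes $N$ large enough for Step 1 and for Proposition 9, which gives claim 1. Lemma 6 then produces the sets in polynomial time. □

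## 7. Complexity of clustering in dimension 1 for integer $p$

We first obtain a converse of Corollary 5. Let $\Gamma_p$ be the additive group generated by the costs $W(A)$ of the finite sets $A\subset\mathbb Q$. Every difference between the costs of two clusterings lies in $\Gamma_p$.

**Theorem 11.** Let $p\ge3$ be an integer.

1. A subfield of $\mathbb R$ is generated by the centroid of a finite set of rationals if and only if it has degree at most $p-1$ and at most $r_p$ real embeddings.
2. $\Gamma_p$ is the set of finite sums of admissible numbers.

**Proof:**
Corollary 5 gives one direction of each statement. Claim 3 of Theorem 10 gives the other direction of the first. By claim 2, each admissible number has the form $2^b(W(\pi_1)-W(\pi_0))$, and so lies in $\Gamma_p$. □

The main result now follows.

**Theorem 12.** For all fixed integers $p\ge3$ and $t\ge2$, the problems C-1, SCC-1$[t]$ and ALG-Sum$_p$ are equivalent under polynomial time Turing reductions.

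**Proof:**
Let $S=\sum\alpha_l$ be an instance of ALG-Sum$_p$. By Lemma 3 we may assume $S\ne0$. The set $X$ of Theorem 10 then has a unique optimal $(n+1)$-clustering, which is $\pi_0$ if $S>0$ and $\pi_1$ if $S<0$. Both have sizes $N,3N,\dots,3N$, so prescribing these sizes does not change the optimum. One call to C-1 or to SCC-1$[2]$ thus determines the sign of $S$.

Conversely, by the String Property, C-1 is solved by the usual dynamic program. A state consists of a prefix of $X$ and a number of clusters. For each state we store a best clustering, found by trying every choice of the last cluster. For SCC-1$[t]$, a state records how many clusters of each size have been used. This determines the prefix, and there are at most $(k+1)^t$ states.

Both programs make polynomially many comparisons between the costs of two clusterings with at most $k$ clusters each. By Corollary 5, each comparison is an instance of ALG-Sum$_p$ with at most $4k$ terms. □

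**Corollary 13.** For $p=3$, the problems C-1 and SCC-1$[2]$ are polynomial time equivalent to SQRT-Sum.

**Proof:**
The admissible numbers are those of the form $x\pm\sqrt y$, with $x,y\in\mathbb Q$ and $y\ge0$. Clear denominators, and write each integer term $x$ as $\pm\sqrt{x^2}$. □

Theorem 12 also compares different exponents. Since the classes of admissible numbers are nested, C-1 with exponent $p$ reduces to C-1 with exponent $p+2$, and also with exponent $p+1$ when $p$ is even. The two parities behave differently.

**Corollary 14.**

1. If $p$ is even, every element of $\Gamma_p$ has odd degree. In particular $\sqrt2\notin\Gamma_p$.
2. Every real algebraic number of degree at most $d$ lies in $\Gamma_{2d+1}$. For fixed $d$, deciding the sign of a sum of such numbers reduces to C-1 with $p=2d+1$.

**Proof:**
Let $p$ be even and let $\alpha_1,\dots,\alpha_m$ be admissible. A real embedding of $\mathbb Q(\alpha_1,\dots,\alpha_m)$ fixes every $\alpha_i$, so there is exactly one. The other embeddings come in pairs. Hence this field and all its elements have odd degree.

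For the second claim, let $\alpha$ have degree at most $d$. Choose rationals $x<\alpha<y$ such that $[x,y]$ contains no other conjugate of $\alpha$. The number $\gamma=(\alpha-x)(y-\alpha)$ is positive, but its image under every other real embedding of $\mathbb Q(\alpha)$ is negative. So $\mathbb Q(\alpha,\sqrt\gamma)$ has degree at most $2d$ and at most two real embeddings. By Fact 1, $\alpha$ is a sum of two admissible numbers for $p=2d+1$, and these are computable in polynomial time. Now apply Theorems 11 and 12. □

Thus C-1 is solvable in polynomial time for every integer $p$ if and only if, for every $d$, so is the sign problem for sums of real algebraic numbers of degree at most $d$.

## 8. Hardness for non-integer rational $p$

If $p$ is not an integer, a cluster of two points can already have an irrational cost, and a chain of single points suffices.

**Theorem 15.** Let $p=a/q>1$ be in lowest terms, with $q\ge2$. Then ROOT-Sum$_q$ is polynomial time reducible to C-1, and also to SCC-1 with sizes $1,2,\dots,2$.

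**Proof:**
Let $S$ be a sum of $m$ terms $\pm y^{1/q}$. By Lemma 3 we may assume $S\neq0$. Put $n=h_am+1$. Fix an integer $e\ge1$ with $ea\equiv1\pmod q$ and a rational $\ell>1$ with $\ell^p<2^p-1$. Let

$$\gamma=\min(\ell^p-1,\ 2^p-1-\ell^p)>0,$$

and choose a rational $\varepsilon=\Theta(1/n)$ such that

$$(1+\varepsilon)(n-1+\ell^p)<(1-\varepsilon)(n-1+\ell^p+\gamma).\tag{9}$$

For each term $\pm y^{1/q}$, take a positive rational $r$ close to $y^{-e/q}$, and define

$$\lambda=\pm\frac1{a\,y^{(ea-1)/q}\,r^{a-1}}\in\mathbb Q,\qquad d(s)=y^e(r+\lambda s)^q.$$

As long as $r+\lambda s>0$, we have $d(s)^p=y^{ea/q}(r+\lambda s)^a$. This is a polynomial of degree $a$ in $s$. At $s=0$ its value is close to 1 and its derivative is $\pm y^{1/q}$.

Apply Fact 2 to each term, with a common $\tau=2^{-b}$ and polynomially large $b$. In polynomial time we obtain positive rationals $d_2,\dots,d_{2n-1}$ which, suitably ordered, satisfy

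$$|d_i^p-1|\le\varepsilon,\qquad\sum_{i=2}^{2n-1}(-1)^{i+1}d_i^p=2^{-b}S.$$

Put $d_1=d_{2n}=\ell$. Let $X$ consist of $2n+1$ points with consecutive gaps $d_1,\dots,d_{2n}$, and let $k=n+1$.

Multiply all costs by $2^{p-1}$. A cluster of diameter $D$ then costs at least $D^p$, with equality if it has at most two points. By the String Property we need only consider clusterings into consecutive points, and each of these closes exactly $n$ gaps. Let $\pi_0$ close the even gaps and $\pi_1$ the odd gaps. Each costs at most the left-hand side of (9), and the cost of $\pi_1$ minus that of $\pi_0$ is $2^{-b}S$.

Any other clustering falls into one of two cases.

- Some cluster closes $j\ge2$ gaps. Since $j^p\ge j+2^p-2$, the total cost is at least $(1-\varepsilon)(n+2^p-2)$.
- There are $n$ pairs and one single point, which is not an endpoint of $X$. Then both extreme gaps are closed, and the cost is at least $(1-\varepsilon)(n-2+2\ell^p)$.

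In both cases the cost is at least the right-hand side of (9). So the unique optimum is $\pi_0$ if $S>0$ and $\pi_1$ if $S<0$. Both have sizes $1,2,\dots,2$. □

**Corollary 16.** For every rational $p>1$ with $p\ne2$, there is $r\ge2$ such that ROOT-Sum$_r$ reduces in polynomial time to C-1 and to SCC-1$[2]$.

**Proof:**
If $p$ is not an integer, use Theorem 15. If $p$ is odd, then square roots of positive integers are admissible. If $p\ge4$ is even, then real cube roots of integers are admissible. In these two cases Theorem 12 applies. □

## 9. Conclusions

For each integer $p\ge 3$ we have determined the fields generated by centroids of rational points and the group generated by their costs. We have also shown that optimal clustering on the line is exactly as difficult as finding the sign of a sum of admissible numbers. For $p=3$ this is SQRT-Sum, and for every rational $p>1$ other than 2, a polynomial time algorithm would also compare sums of radicals. These results are reductions, and they do not exclude that all the problems involved are in P.

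Some questions remain open. Our instances have unboundedly many clusters, so they do not settle the case of two clusters with non-integer $p$ considered in [4]. For integer $p$, we do not know whether the equivalence persists when the cluster sizes are bounded by a constant. Finally, Corollary 14 shows that for even $p$ no exact encoding of square roots as cost differences exists, but it does not rule out a reduction from SQRT-Sum of another kind.

## References

[1] Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P. B.: On the complexity of numerical analysis, *SIAM Journal on Computing*, **38**(5), 2009, 1987–2006.

[2] Basu, S., Pollack, R., Roy, M.-F.: *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[3] Bellman, R.: A note on cluster analysis and dynamic programming, *Mathematical Biosciences*, **18**, 1973, 311–312.

[4] Bertoni, A., Goldwurm, M., Lin, J., Saccà, F.: Size constrained distance clustering: separation properties and some complexity results, *Fundamenta Informaticae*, **115**(1), 2012, 125–139.

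[5] Blömer, J.: Computing sums of radicals in polynomial time, *Proc. 32nd IEEE Symposium on Foundations of Computer Science*, 1991.

[6] Cui, Z., Xia, J., Xiang, Z.: Rational designs, *Advances in Mathematics*, **352**, 2019, 541–571.

[7] Fisher, W. D.: On grouping for maximum homogeneity, *Journal of the American Statistical Association*, **53**(284), 1958, 789–798.

[8] Garey, M. R., Graham, R. L., Johnson, D. S.: Some NP-complete geometric problems, *Proc. 8th ACM Symposium on Theory of Computing*, 1976.

[9] Grønlund, A., Larsen, K. G., Mathiasen, A., Nielsen, J. S., Schneider, S., Song, M.: Fast exact k-means, k-medians and Bregman divergence clustering in 1D, arXiv:1701.07204, 2017.

[10] Lenstra, A. K., Lenstra, H. W., Lovász, L.: Factoring polynomials with rational coefficients, *Mathematische Annalen*, **261**, 1982, 515–534.

[11] Lin, J.: *Exact Algorithms for Size Constrained Clustering*, Ph.D. thesis, University of Milan, 2012.

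[12] Mahajan, M., Nimbhorkar, P., Varadarajan, K.: The planar k-means problem is NP-hard, *Proc. WALCOM*, LNCS 5431, Springer, 2009, 274–285.

[13] Megiddo, N., Supowit, K. J.: On the complexity of some common geometric location problems, *SIAM Journal on Computing*, **13**(1), 1984, 182–196.

[14] Meiburg, A.: $\exists\mathbb R\subseteq\mathsf{CH}$, arXiv:2610.10514, 2026.

[15] Misawa, R., Sawa, M., Špiranec, F.: Rational designs and Prouhet–Tarry–Escott problems, arXiv:2611.25516, 2026.

[16] Nielsen, F., Nock, R.: Optimal interval clustering: application to Bregman clustering and statistical mixture learning, arXiv:1403.2485, 2014.

[17] Novick, B.: Norm statistics and the complexity of clustering problems, *Discrete Applied Mathematics*, **157**, 2009, 1831–1839.

[18] Wright, E. M.: An easier Waring's problem, *Journal of the London Mathematical Society*, **9**, 1934, 267–272.
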